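# An Order-Optimal Radius for Locating a Nearby Vertex in Gaussian Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be a nondegenerate vertex of $\{x: Ax=b,\ x\ge0\}$, where $A$ is an $m\times n$ Gaussian matrix independent of $x^*$, $b=Ax^*$, and $m/n$ stays away from $0$ and $1$. We give an iteration that, with high probability, recovers $x^*$ in at most $\log_2n$ weighted least squares steps from every point within a constant fraction of the distance from $x^*$ to the nearest other vertex. This radius exceeds that of the Tapia–Zhang method by a factor of order at least $\sqrt{n/\log n}$. We also find the exact limit of the best possible success probability under Gaussian perturbations, when the positive components of $x^*$ are drawn independently from a density of bounded variation that is positive at zero.

**Keywords:** Linear programming, vertex, radius of convergence, random matrix.

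## 1 Introduction

An iterative method for the linear program

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0,\tag{1}$$

with $A\in\mathbf R^{m\times n}$, usually stops near a vertex rather than at one. Tapia and Zhang [1] showed that the basis of a nondegenerate vertex $x^*$ can be identified at a cubic rate from any sufficiently close point $x$, with no use of the objective. They tested their method on random perturbations of random vertices. We ask how close $x$ really has to be on such problems, for the best method that sees $A$, $b$ and $x$.

We assume throughout that $\delta n\le m\le(1-\delta)n$ for a fixed $\delta>0$, that $n$ is large, and that $A$ has independent standard normal entries. The vector $x^*\ge0$ is independent of $A$, its support $B^*$ has $m$ elements, and $b=Ax^*$. This way of planting a vertex follows Todd [2]. Almost surely every set of $m$ columns is a basis. Let $\gamma_r$ be the Euclidean norm of the $r$ smallest positive components of $x^*$. The objective plays no further role, and from now on $c$ and $C$ denote positive constants that depend only on $\delta$ unless we say otherwise.

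We give two answers. The first concerns arbitrary starting points, which may depend on $A$. With high probability the nearest other vertex lies at a distance of order $\gamma_1\sqrt{n/\log n}$ from $x^*$, and our algorithm succeeds on a whole ball with radius of this order. The Tapia–Zhang method already fails at a point at distance $\gamma_1$.

The second concerns $x=x^*+\sigma h$ with $h$ standard normal. Suppose, for example, that $B^*$ is uniformly random and the positive components of $x^*$ are independent and uniform on $(0,1)$. If $\sigma\sqrt m\log n\to\lambda$, then the best probability of recovering $x^*$ tends to

$$\Pi(\lambda)=\mathbf P\Big(\min_{r\ge1}\frac{\sqrt{\Gamma_1^2+\dots+\Gamma_r^2}}{r}>\lambda\Big),\tag{2}$$

where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit Poisson process on $(0,\infty)$. The critical distance $\|x-x^*\|$ is therefore of order $1/\log n$, and our algorithm reaches this order. For methods that choose the basis from $A$ and $x$ alone, as the one in [1] does, the critical distance is at best of order $1/\sqrt{n\log n}$.

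Section 2 describes the algorithm and its antecedents. Section 3 establishes its radius of convergence, and Section 4 proves the limit law (2). Section 5 contains some closing comments.

## 2 The Algorithm

For a positive vector $d$ and $D=\operatorname{diag}(d)$, let

$$H=DA^T(AD^2A^T)^{-1}AD,\qquad q(d)=\operatorname{diag}(H).$$

The vector $q$ is the indicator of Tapia and Zhang [3]. The method in [1] repeatedly squares the components of the current vector and applies $q$, using a generalized inverse when necessary. Zero components stay zero, so it fails if the smallest positive component of $x^*$ is replaced by zero.

This limitation is shared by every rule that chooses a basis without looking at $b$. Move the smallest positive component of $x^*$ to a position outside $B^*$. The result is a nondegenerate vertex for another right-hand side, and the midpoint of the two vertices is at distance $\gamma_1/\sqrt2$ from each. Other indicators [4] and finite termination procedures [5] draw on dual variables or on successive interior point iterates, which are not available here.

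Our algorithm uses $b$ at every step and gives the indicator a different task. For a basis $B$ with complement $N$ and for $0<\epsilon\le1$, put $d_i=1$ on $B$ and $d_i=\epsilon$ on $N$. Let $q_B$ and $q_N$ be the averages of $q(d)$ over $B$ and $N$. Let $Q$ be the diagonal matrix with entries $q_B$ on $B$ and $q_N$ on $N$. Finally, let $\bar x$ agree with $x$ on $B$ and vanish on $N$.

**Algorithm 1** *Given $A$, $b$ and $x$, set $p^0=x$. For $k=0,1,\dots$, let $\epsilon_k=2^{-k}$ and let $B_k$ index the $m$ largest components of $p^k$. If $\epsilon_k<(\log n)/n$, return the basic solution with basis $B_k$. Otherwise, with $B=B_k$ and $\epsilon=\epsilon_k$, compute*

$$p^{k+1}=\bar x+Q^{-1}D^2A^T(AD^2A^T)^{-1}(b-A\bar x).\tag{3}$$

Without $Q^{-1}$, step (3) would be a weighted projection onto the equality constraints. The indicator undoes the shrinkage caused by that projection. Indeed,

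$$p^{k+1}-x^*=MD^{-1}(x^*-\bar x),\qquad M=DQ^{-1}(H-Q),\tag{4}$$

and both diagonal blocks of $M$ are symmetric with trace zero.

The ingredients come from sparse recovery. Selecting the largest components is the idea of hard thresholding [6, 7], and a decreasing parameter in the weights appears in reweighted least squares [8]. Division by $Q$ is a two-block form of the de-correlated linear estimator of Ma and Ping [9]. A nearby point has also been used as side information for convex programs [10]. The restricted isometry and null space hypotheses of [6, 7, 8] cannot hold in our setting, because $x^*$ has as many nonzero components as there are equations. We know of no earlier guarantee in this setting with a radius of larger order than $\gamma_1$.

## 3 The Radius of Convergence

In this section $x^*$ is fixed. We begin by quoting the facts about Gaussian matrices that we need. Singular values of Gaussian matrices are written in increasing order, $s_1\le s_2\le\cdots$.

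**Lemma 3.1** *For matrices with independent standard normal entries the following hold.*

1. *(Szarek [11].) For an $m\times m$ matrix and $j\le m/2$, we have $cj/\sqrt m\le s_j\le Cj/\sqrt m$ with probability at least $1-Ce^{-cj^2}$.*
2. *(Edelman [12].) For an $m\times m$ matrix, $\mathbf P(s_1\le t/\sqrt m)\le Ct$.*
3. *(See [13].) For an $l\times l'$ matrix with $l\le l'$, all singular values are within $\sqrt l+t$ of $\sqrt{l'}$ with probability at least $1-2e^{-t^2/2}$.*

By monotonicity, the lower bound in part 1 extends to $j\le m$ with a smaller $c$.

**Lemma 3.2** *(See [14].) If $g$ is standard normal, $F$ is a fixed matrix and $t\ge1$, then each of*

$$|g^TFg-\operatorname{tr}F|\le C(\|F\|_F\sqrt t+\|F\|t),\qquad \|Fg\|\le C(\|F\|_F+\|F\|\sqrt t)$$

*holds with probability at least $1-2e^{-t}$. In the first inequality $F$ is square.*

Three further lemmas prepare the main result.

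**Lemma 3.3** *Fix $B$ and $\epsilon\in[(\log n)/n,1]$. There is an event $\mathcal G$ of probability at least $1-C\exp(-c\min\{\epsilon^2n^2,n\})$ such that, for fixed unit vectors $u,v$ and $t\ge1$,*

$$\mathbf P\big(\mathcal G,\ |u^TMv|>C(\sqrt{\epsilon t/n}+t/n)\big)\le Ce^{-t},$$

$$\mathbf P\big(\mathcal G,\ \|M^Tu\|>C\sqrt{\epsilon+t/n}\big)\le Ce^{-t}.$$

**Proof:** Let $\mathcal G$ be the event that $q_B\ge c$ and $c\epsilon\le q_N\le C\epsilon$. Let $t_1\ge\dots\ge t_m$ be the singular values of $A_B^{-1}A_N$, padded with zeros if necessary. Then

$$mq_B=\sum_j\frac1{1+\epsilon^2t_j^2},\qquad (n-m)q_N=\sum_j\frac{\epsilon^2t_j^2}{1+\epsilon^2t_j^2}.\tag{5}$$

Put $l=\lceil\delta\epsilon n/4\rceil\le\min\{m,n-m\}/2$. Let $s_j$ be the singular values of $A_B$, and let $U_l$ contain the left singular vectors for $s_1,\dots,s_l$. The matrix $U_l^TA_N$ is Gaussian. By Lemma 3.1, with the stated probability,

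$$t_j\le\frac{\|A_N\|}{s_j}\le\frac{Cn}j\quad(j\ge l),\qquad t_l\ge\frac{s_1(U_l^TA_N)}{s_l}\ge\frac c\epsilon.$$

The second sum in (5) then lies between $cl$ and $l+C\epsilon^2n^2/l$, so it is of order $\epsilon n$. Each term of the first sum with $j\ge m/2$ is at least $c$. Hence $\mathcal G$ holds.

On $\mathcal G$ we have $\|DQ^{-1}\|\le C$. Also $\|H-Q\|\le1$. Among diagonal matrices that are constant on $B$ and on $N$, the matrix $Q$ is nearest to $H$ in Frobenius norm. Comparison with the coordinate projection onto $B$ gives $\|H-Q\|_F^2\le2(n-m)q_N$. Thus

$$\|M\|\le C,\qquad\|M\|_F^2\le C\epsilon n.\tag{6}$$

This proves both estimates for $t\ge cn$.

For smaller $t$, replace $A$ by $AR$, where $R$ acts by independent Haar orthogonal matrices on $B$ and $N$. This preserves the law of $A$ and the event $\mathcal G$, and it changes $M$ to $R^TMR$. Condition on $A$.

An off-diagonal block $F$ of $M$ contributes to $(Ru)^TM(Rv)$ a bounded multiple of $g^TFg'/(\|g\|\|g'\|)$, with $g,g'$ independent and standard normal. By polarization, a diagonal block contributes two bounded multiples of variables distributed as $g^TFg/\|g\|^2$. Every numerator is a Gaussian quadratic form of trace zero. Every denominator exceeds $cn$ except with probability $Ce^{-cn}$. Lemma 3.2 and (6) give the first estimate. Likewise, $\|M^TRu\|$ is at most a sum of two variables $\|Fg\|/\|g\|$, with $F$ a block column of $M^T$. This gives the second. $\square$

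Write $\|z\|_{[r]}$ for the largest Euclidean norm of at most $r$ components of $z$, and put $\Delta(B)=\|x^*_{B^*\setminus B}\|$. The next lemma is a standard step in the analysis of hard thresholding [7].

**Lemma 3.4** *Let $B$ index the $m$ largest components of $x^*+z$. If $\sqrt2\|z\|_{[2r]}<\gamma_r$, then $|B^*\setminus B|<r$ and $\Delta(B)\le\sqrt2\|z\|_{[2r]}$.*

**Proof:** Pair each $i\in B^*\setminus B$ with a different $j\in B\setminus B^*$. Then $0<x_i^*\le z_j-z_i$. Hence $\|x_I^*\|\le\sqrt2\|z\|_{[2|I|]}$ for every $I\subset B^*\setminus B$. The hypothesis excludes $|I|=r$, and $I=B^*\setminus B$ gives the second assertion. $\square$

Let $\psi(r)=(r/n)\log(en/r)$. On $[1,n]$ this function increases, while $\psi(r)/r$ decreases.

**Lemma 3.5** *There is a constant $K$ with the following property. Let $\alpha\in\{1/2,1\}$, $\tau>0$ and $1\le\bar r\le m$, and suppose that*

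$$\gamma_r\ge K\tau\psi(r)^\alpha\qquad(\bar r\le r\le m).\tag{7}$$

*If $\alpha=1/2$, let $\mathcal X$ be the ball of radius $\tau$ about $x^*$. If $\alpha=1$, let $\mathcal X$ consist of one fixed point of that ball. With probability at least $1-C/n$, for every $x\in\mathcal X$, some basis generated by Algorithm 1 satisfies $|B^*\setminus B_k|<\bar r$. When $\bar r=1$, the last basis does.*

**Proof:** Let $\eta\le\delta/2$ be a small constant, chosen below. Let $r_k$ be the least positive integer with $\psi(r_k)\ge\eta\epsilon_k$, and write $\psi_k=\psi(r_k)$. The $r_k$ are nonincreasing, are at most $m$, and equal $1$ at termination. If $r_k\ge2$, then

$$\psi_k\le2\psi(r_k-1)<2\eta\epsilon_k.\tag{8}$$

At every step before termination, $\psi_k\le2\epsilon_k$.

Call $B$ admissible at step $k$ if $|B^*\setminus B|<r_k$. There are at most $e^{2n\psi_k}$ admissible bases, and only one if $r_k=1$. Before termination,

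$$\min\{\epsilon_k^2n^2,n\}\ge\max\{\epsilon_kn,\log^2n\}.$$

By (8), for small $\eta$ the event of Lemma 3.3 therefore holds for all admissible bases except with probability $Ce^{-c\log^2n}$.

Take a $1/2$-net of the unit sphere in each coordinate subspace of dimension $2r_k$. The union $\mathcal U$ of these nets can be chosen with at most $\binom n{2r_k}5^{2r_k}\le e^{6n\psi_k}$ points, and $\|z\|_{[2r_k]}\le2\max_{u\in\mathcal U}|u^Tz|$.

For an admissible $B$, write $D^{-1}(x^*-\bar x)=v'+v''/\epsilon_k$. Here $v'$ is $x^*-x$ restricted to $B$, and $v''$ is $x^*$ restricted to $N$. Thus $\|v'\|\le\tau$, while $v''$ has norm $\Delta(B)$ and does not depend on $x$.

Apply Lemma 3.3 with $t=10n\psi_k$ to every admissible $B$ and every $u\in\mathcal U$. Use its first estimate for $v''$. For $v'$, use the first estimate if $\alpha=1$ and the second if $\alpha=1/2$. The additional failure probability is at most $Ce^{-2n\psi_k}\le Cn^{-2}$ per step. By (4), with probability at least $1-C/n$, whenever $x\in\mathcal X$ and $B_k$ is admissible,

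$$\sqrt2\|p^{k+1}-x^*\|_{[2r_k]}\le C_1\big(\epsilon_k^\alpha\tau+\sqrt{\psi_k/\epsilon_k}\,\Delta(B_k)\big),$$

where $C_1\ge1$ does not depend on $\eta$. Require also that $C_1\sqrt{2\eta}\le1/4$. If $r_k=1$ then $\Delta(B_k)=0$, and otherwise (8) applies. In both cases

$$\sqrt2\|p^{k+1}-x^*\|_{[2r_k]}\le C_1\epsilon_k^\alpha\tau+\tfrac14\Delta(B_k).\tag{9}$$

Now set $K=5C_1/\eta$ and $\hat r_k=\max\{r_k,\bar r\}$, and consider the assertion

$$\sqrt2\|p^k-x^*\|_{[2\hat r_k]}\le4C_1\epsilon_k^\alpha\tau.\tag{10}$$

It holds for $k=0$. By (7), its right side is less than $\gamma_{\hat r_k}$. Lemma 3.4 therefore shows that (10) implies $|B^*\setminus B_k|<\hat r_k$ and $\Delta(B_k)\le4C_1\epsilon_k^\alpha\tau$. If $r_k\ge\bar r$ and the algorithm continues, then $B_k$ is admissible, and (9) gives (10) for $k+1$.

The induction runs until $r_k<\bar r$ or the algorithm stops. In either case $\hat r_k=\bar r$. For $\bar r=1$ only the second case can occur. $\square$

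We can now prove the first main result.

**Theorem 3.1** *Under the assumptions of Section 1, the following hold uniformly in $x^*$.*

1. *With probability at least $1-C/n$, Algorithm 1 returns $x^*$ from every $x$ with $\|x-x^*\|\le c\gamma_1\sqrt{n/\log n}$.*
2. *With probability tending to one, the distance from $x^*$ to the nearest other vertex lies between $c\gamma_1\sqrt{n/\log n}$ and $C\gamma_1\sqrt{n/\log n}$.*
3. *For each fixed $x$ with $\|x-x^*\|\le c\min_r\gamma_r/\psi(r)$, Algorithm 1 returns $x^*$ with probability at least $1-C/n$.*

**Proof:** Parts 1 and 3 are Lemma 3.5 with $\bar r=1$. For part 1 we use $\gamma_r\ge\sqrt r\gamma_1$ and $\psi(r)\le r\psi(1)$. Started at any vertex, the algorithm has zero residual in (3) and returns that vertex. Part 1 thus implies the lower bound in part 2.

For the upper bound we construct a short edge. Let $x_i^*=\gamma_1$, and write $A_{B^*}=\sum_js_ju_jv_j^T$ with signs chosen so that $v_j(i)\ge0$. The numbers $v_j(i)$ are the absolute values of the coordinates of a uniform unit vector, independent of the singular values. Put $L=\lfloor\kappa\log n\rfloor$ for a small constant $\kappa$. With probability tending to one, the bounds of Lemma 3.1(1) hold for all $j\ge\sqrt L$ in their range, and

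$$s_1\ge\frac1{L\sqrt m},\qquad\sum_{j\le L}v_j(i)\ge\frac L{2\sqrt m}.$$

Call a nonbasic column $a$ good if $s_j/s_L\le u_j^Ta\le2s_j/s_L$ for all $j\le L$. Given $A_{B^*}$, the columns are independently good with probability at least

$$c^L\prod_{j\le L}\frac{s_j}{s_L}\ge c^L\Big(\frac c{L^2}\Big)^{\sqrt L}\prod_{j\le L}\frac{cj}L\ge e^{-CL}.$$

For small $\kappa$ this is at least $n^{-1/2}$, so a good column exists with probability tending to one. Choose the first. Its coordinates $u_j^Ta$ for $j>L$ are still independent and standard normal.

Split $w=A_{B^*}^{-1}a=\sum_j(u_j^Ta)v_j/s_j$ as $w'+w''$, according to whether $j\le L$ or $j>L$. Then $w'(i)\ge c$ and $\|w'\|^2\le Cm/L$. Given the singular values, $w''(i)$ has mean square $m^{-1}\sum_{j>L}s_j^{-2}\le C/L$. Also, $\|w''\|^2$ has mean at most $Cm/L$ and variance at most $Cm^2/L^3$. Hence $w(i)\ge c$ and $\|w\|^2\le Cm/L$ with probability tending to one.

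Bring $a$ into the basis. The ratio test gives a positive step of at most $\gamma_1/w(i)$ along a direction of norm $\sqrt{1+\|w\|^2}$. The resulting vertex is within $C\gamma_1\sqrt{n/\log n}$ of $x^*$. $\square$

A step of Algorithm 1 requires one factorization of $AD^2A^T$ and one evaluation of the indicator, as does a step of the method in [1]. There are at most $\log_2n$ steps. Neither $\gamma_1$ nor $\|x-x^*\|$ needs to be known.

## 4 Randomly Generated Problems

We now analyze the experiment of [1, Section 4] with the following distributions. The support $B^*$ is uniform. The positive components of $x^*$ are independent, with a density $f$ on $(0,\infty)$ of bounded variation and with $f(0+)=1$. Any positive value of $f(0+)$ reduces to this one by scaling. The starting point is $x=x^*+\sigma h$, where $\sigma>0$ and $h$ is standard normal and independent of $(A,x^*)$. Constants may now depend on $f$ and on other fixed parameters.

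We view the positions of the few smallest components as a message sent over a noisy channel. This viewpoint, and a threshold given by a minimum over groups of components, appear in the work of Jin, Kim and Rao [15] on sparse vectors observed through noisy equations. Here the equations are exact, and the capacity of the channel comes from the smallest singular values of a nearly square matrix.

We use two facts about order statistics. First, any fixed number of the variables $m\gamma_r$ converge jointly in law to the variables $(\Gamma_1^2+\dots+\Gamma_r^2)^{1/2}$. Second, the $j$-th smallest positive component is below $\theta j/m$ with probability at most $(e\theta\sup f)^j$. Summing over $j$ gives

$$\mathbf P(m\gamma_r\ge\theta r^{3/2}\text{ for all }r\le m)\ge1-C\theta.\tag{11}$$

Since $\Gamma_j/j\to1$, the minimum in (2) is attained and is positive. It has no atoms, so $\Pi$ is continuous, with $\Pi(0)=1$ and $\Pi(\infty)=0$.

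The first lemma uses the standard integration by parts method for Gaussian resolvents [16].

**Lemma 4.1** *Fix $r\ge1$, let $s_j$ be the singular values of an $m\times(m-r)$ Gaussian matrix $G$, and put*

$$\Theta(\mu)=\sum_j\frac{\mu^2}{s_j^2+\mu^2},\qquad\Phi(\mu)=\frac12\sum_j\log\Big(1+\frac{\mu^2}{s_j^2}\Big).$$

*If $\mu\le1$ and $\mu\sqrt m\to\infty$, then both quantities equal $(1+o_P(1))\mu\sqrt m$.*

**Proof:** Let $m'=m-r$ and $\mu_0=m^{-1/2}$, and take any $\mu\in[\mu_0,1]$. Regard $F=G(G^TG+\mu^2\mathrm{Id})^{-1}$ as a vector field in the entries of $G$. Differentiation gives

$$\langle G,F\rangle=m'-\Theta,\qquad\mu^2\operatorname{div}F=(r+\Theta)\Theta-\mu^2\|F\|_F^2,$$

and $\mu^2\|F\|_F^2\le\Theta$. For $Y=\Theta^2-\mu^2m'$ we have

$$\mu^2|\langle\nabla Y,F\rangle|=4\Theta\sum_j\frac{\mu^4s_j^2}{(s_j^2+\mu^2)^3}\le4\Theta^2.$$

The identity $\mathbf E\,Y\langle G,F\rangle=\mathbf E(Y\operatorname{div}F+\langle\nabla Y,F\rangle)$ now yields

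$$\mathbf EY^2\le(r+1)\mathbf E(|Y|\Theta)+4\mathbf E\Theta^2.$$

Thus $\mathbf EY^2\le C\mathbf E\Theta^2\le C(\mu^2m'+\mathbf E|Y|)$, and so $\mathbf EY^2\le C\mu^2m'$. It follows that $\mathbf E|\Theta(\mu)-\mu\sqrt{m'}|\le C$ throughout $[\mu_0,1]$. This proves the assertion for $\Theta$.

Since $\Phi'(\mu)=\Theta(\mu)/\mu$, integration gives

$$\Phi(\mu)-\Phi(\mu_0)=(\mu-\mu_0)\sqrt{m'}+O_P(\log(\mu\sqrt m)).$$

Finally, $\Phi(\mu_0)\le(1+\mu_0^2/s_1^2)\Theta(\mu_0)=O_P(1)$. Here we use Lemma 3.1(2) and the fact that completing $G$ to a square matrix cannot increase $s_1$. $\square$

The next two lemmas share some notation. For $I\subset B^*$ with $|I|=r$, put $S=B^*\setminus I$ and $\gamma=\|x_I^*\|$. Let $A_S=U\operatorname{diag}(s_j)V^T$ be a thin singular value decomposition, and complete $U$ to an orthogonal matrix $[U,Z]$. Given $x^*$ and $A_S$, the vectors $g=U^TA_Ix_I^*/\gamma$ and $\tilde h=V^Th_S$ are independent and standard normal. Define

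$$X(\mu)=\sum_j\Big[\frac{(\sigma s_j\tilde h_j-\gamma g_j)^2}{s_j^2+\mu^2}-\sigma^2\tilde h_j^2\Big].$$

Its $j$-th term is $(\gamma^2g_j^2-2\sigma\gamma s_jg_j\tilde h_j-\sigma^2\mu^2\tilde h_j^2)/(s_j^2+\mu^2)$. Under the same conditioning, if $\gamma\le2\sigma\mu$, it follows that

$$\mathbf EX=(\gamma^2/\mu^2-\sigma^2)\Theta(\mu),\qquad\operatorname{Var}X\le C\sigma^4\Theta(\mu).\tag{12}$$

**Lemma 4.2** *Let $\sigma\sqrt m\log n\to\lambda\in(0,\infty)$. With probability at least $\Pi(\lambda)-o(1)$, the point $x$ is strictly closer to $x^*$ than to every other basic solution, feasible or not.*

**Proof:** Fix $\theta>0$ and $0<\eta<1/4$. Condition on any $x^*$ satisfying

$$m\gamma_r\ge\max\{\theta r^{3/2},(1+3\eta)\lambda r\}\qquad(1\le r\le m).\tag{13}$$

The first bound implies the second for all but finitely many $r$. Thus (13) has probability at least $\Pi((1+3\eta)\lambda)-C\theta-o(1)$. It suffices to show that the conditional failure probability tends to zero.

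Let $y$ be the basic solution obtained by exchanging $I$ for a set $J$ of $r$ nonbasic indices. Say that $y$ wins if $\|x-y\|\le\|x-x^*\|$. Put $z=y-x^*$, $\zeta=\|y_J\|$ and $\ell=\sqrt m\gamma/\sigma$. The equation $Az=0$ gives

$$y_J=(Z^TA_J)^{-1}Z^TA_Ix_I^*,\qquad(V^Tz_S)_j=\frac{\gamma g_j-\zeta\xi_j}{s_j},\tag{14}$$

where $\xi=U^TA_Jy_J/\zeta$. The vector $\xi$ is standard normal and independent of $(A_{B^*},h,\zeta)$. Also, $g$ is independent of $(A_S,\zeta)$.

*Sets with $\ell\ge9r\log n$.* By (14), $\|z\|^2\ge\gamma^2(1+\sum_j\hat g_j^2/s_j^2)$ for a standard normal $\hat g$ independent of $A_S$. The reciprocal of a diagonal entry of $(A_S^TA_S)^{-1}$ is a $\chi^2_{r+1}$ variable. By rotational invariance, the sum therefore has the law of a ratio $\chi^2_{m-r}/\chi^2_{r+1}$ of independent variables, with $\chi^2_0=0$. Hence $\|z\|^2\ge\gamma^2/\beta$, where $\beta$ has the law of $\chi^2_{r+1}/(\chi^2_{r+1}+\chi^2_{m-r})$.

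Since $\mathbf E(\chi^2_{r+1}\mid\beta)=(m+1)\beta$, Jensen's inequality gives $\mathbf Ee^{m\beta/4}\le2^{(r+1)/2}\le2^r$. Moreover $\gamma^2/(8\sigma^2\beta)+m\beta/4\ge\ell/3$. Averaging first over $h$, we obtain

$$\mathbf P(y\text{ wins})\le\mathbf Ee^{-\|z\|^2/(8\sigma^2)}\le2^re^{-\ell/3}\le2^rn^{-3r}.$$

There are at most $n^{2r}$ pairs $(I,J)$ of size $r$, so the total probability tends to zero.

*Sets with $\ell<9r\log n$.* Here $m\gamma\le10\lambda r$, so (13) bounds $r$. If $I$ contains the $j$-th smallest positive component, then $m\gamma\ge m\gamma_j/\sqrt j\ge\theta j$, which bounds $j$. There are thus boundedly many such sets, and we may treat one at a time.

Take $\mu=(1-\eta)\gamma/\sigma$. By (13), $\mu\sqrt m$ is of order $\log n$. Lemma 4.1, (12) and (13) show that, with probability tending to one,

$$\Phi(\mu)\ge(1+\eta)r\log n,\qquad X(\mu)\ge\eta\sigma\gamma\sqrt m,\qquad2\sqrt r\|h\|_\infty\le\log n.\tag{15}$$

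This event depends only on $A_{B^*}$ and $h$, which we now fix.

The coordinates in $I\cup J$ contribute at least $-\sigma(\gamma+\zeta)\log n$ to $\|x-y\|^2-\|x-x^*\|^2$. Those in $S$ contribute

$$W=\sum_j\Big[\frac{(\sigma s_j\tilde h_j-\gamma g_j+\zeta\xi_j)^2}{s_j^2}-\sigma^2\tilde h_j^2\Big].$$

For $t=\mu^2/(2\zeta^2)$, a Gaussian integral gives $\mathbf E_\xi e^{-tW}=e^{-\Phi(\mu)-tX(\mu)}$. By (15), $X(\mu)\ge2\sigma\gamma\log n$. Markov's inequality therefore gives

$$\mathbf P(y\text{ wins}\mid\zeta)\le\exp\Big(-\Phi(\mu)+\frac{\mu^2\sigma(\zeta-\gamma)\log n}{2\zeta^2}\Big).$$

Since $(\zeta-\gamma)/\zeta^2\le1/(4\gamma)$, the second term in the exponent is at most $\mu\log n=o(1)$. Summing over at most $n^r$ sets $J$ gives $O(n^{-\eta r})$. $\square$

**Lemma 4.3** *Let $\sigma\sqrt m\log n\to\lambda\in(0,\infty)$. Fix $r\ge1$ and $0<\eta<1$, and put $a=(1-\eta)\lambda r/m$. For any rules that choose a basis from $(A,b,x)$, the probability that $B^*$ is chosen and $\gamma_r\le a$ tends to zero.*

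**Proof:** We may assume that the rule is deterministic. Let $I$ be a uniform $r$-subset of $B^*$, and let $\Omega=\{u\in\mathbf R^r:u\ge0,\ \|u\|\le a\}$. Let $\mathbf P'$ be the model in which $x_I^*$ is uniform on $\Omega$ and everything else is generated as before. A union bound shows that the probability in question is at most

$$\binom mr(\sup f)^r|\Omega|\,\mathbf P'(\text{success})\le C\,\mathbf P'(\text{success}).$$

We work under $\mathbf P'$ from here on. Given $(A,S)$, the set $I$ is uniform among $\binom{n-m+r}r\ge cn^r$ possibilities. Let $\nu_I$ be the corresponding density of $(b,x)$, and let $\nu$ be any probability density depending only on $(A,S)$. The decision regions for different $I$ are disjoint. As in the converse of Verdú and Han [17], this gives

$$\mathbf P'(\text{success})\le\mathbf P'\big(\nu_I/\nu>n^{(1-\eta/2)r}\big)+Cn^{-\eta r/2}.\tag{16}$$

To choose $\nu$, extend $f$ by zero and put $\rho=\sqrt{\log n}/m$. Let $f_*(t)=\omega^{-1}\sup_{|u-t|\le\rho}f(u)$, where $\omega$ normalizes $f_*$ to a density. Bounded variation gives $1\le\omega\le1+C\rho$. Write $F$ and $F_*$ for the product densities of $f$ and $f_*$ on $\mathbf R^S$, and $\varphi_s$ for the centered normal density with covariance $s^2\mathrm{Id}$. Set

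$$\nu(b,x)=\varphi_\sigma(x_{S^c})\int F_*(y)\,\varphi_\sigma(x_S-y)\,\varphi_a(b-A_Sy)\,dy.$$

Without the factor $F_*$, the integral is the normal density with covariance $a^2\mathrm{Id}+\sigma^2A_SA_S^T$, evaluated at $b-A_Sx_S=A_Ix_I^*-\sigma A_Sh_S$. Restoring the factor multiplies this by $\mathbf E_yF_*(y)$, where $y$ has density proportional to $\varphi_\sigma(x_S-y)\varphi_a(b-A_Sy)$. On the other hand, at the observed data,

$$\nu_I(b,x)=\frac{F(x_S^*)\varphi_\sigma(\sigma h)}{|\Omega|\,|\det Z^TA_I|\prod_js_j}.$$

With $\mu=a/\sigma$, division gives

$$\log\frac{\nu_I}\nu=\Phi(\mu)+\frac{X(\mu)}{2\sigma^2}+\log\frac{F(x_S^*)}{\mathbf E_yF_*(y)}+R,\tag{17}$$

where

$$R=\log\frac{(2\pi a^2)^{r/2}}{|\Omega|\,|\det Z^TA_I|}+\frac{\|Z^TA_Ix_I^*\|^2}{2a^2}+\frac{h_I^Tx_I^*}\sigma+\frac{\gamma^2}{2\sigma^2}.$$

The matrix $Z^TA_I$ is Gaussian of fixed size, $|\Omega|$ is a constant multiple of $a^r$, and $\gamma\le a=o(\sigma)$. Hence $R=O_P(1)$. Lemma 4.1 gives $\Phi(\mu)=(1-\eta+o_P(1))r\log n$. By (12), $X(\mu)/\sigma^2\le O_P(\sqrt{\log n})$.

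It remains to bound the third term of (17). Under the normal law of $y$, the $j$-th coordinate of $V^T(y-x_S^*)$ has variance and mean

$$\beta_j=\frac{\sigma^2\mu^2}{s_j^2+\mu^2}\qquad\text{and}\qquad\beta_j\Big(\frac{\tilde h_j}\sigma+\frac{s_j\gamma g_j}{a^2}\Big).$$

Averaged over $g$ and $\tilde h$, the square of this mean is at most $\beta_j$. Since $\sum_j\beta_j=\sigma^2\Theta(\mu)$, we get $\|y-x_S^*\|=O_P(\sigma\sqrt{\log n})$.

After averaging over $A_S$ and $h_S$, the law of $y-x_S^*$ is rotationally invariant. Therefore

$$\|y-x_S^*\|_\infty=O_P\big(\sigma\sqrt{\log n}\,\sqrt{(\log n)/m}\big)=O_P(1/m).$$

With probability tending to one, the conditional probability that $\|y-x_S^*\|_\infty\le\rho$ is thus at least $1/2$. In that case $\mathbf E_yF_*(y)\ge\frac12\omega^{-m}F(x_S^*)$, and the third term is at most $C\sqrt{\log n}$.

We have shown that $\log(\nu_I/\nu)\le(1-\eta+o_P(1))r\log n$. The right side of (16) therefore tends to zero. $\square$

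These lemmas give the second main result.

**Theorem 4.1** *In the model of this section, the following hold. In parts 1–3, assume that $\sigma\sqrt m\log n\to\lambda\in[0,\infty]$.*

1. *No rule using $(A,b,x)$ recovers $x^*$ with probability greater than $\Pi(\lambda)+o(1)$.*
2. *The probability that $x^*$ is the vertex nearest to $x$ tends to $\Pi(\lambda)$.*
3. *If $\lambda=0$, Algorithm 1 succeeds with probability tending to one. For every finite $\lambda$ and every $\eta>0$, there is a constant $\bar r$ for which the following polynomial procedure succeeds with probability at least $\Pi(\lambda)-\eta-o(1)$: run Algorithm 1, examine all bases within $\bar r$ exchanges of some $B_k$, and return the examined basic solution nearest to $x$.*
4. *If $\sigma m\sqrt{2\log n}\to\kappa\in[0,\infty]$, the best probability of choosing $B^*$ from $(A,x)$ alone tends to $e^{-\kappa}$.*

**Proof:** First let $0<\lambda<\infty$. By Lemma 4.3, the success probability of any rule is at most

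$$\mathbf P\big(m\gamma_r>(1-\eta)\lambda r\text{ for all }r\le r'\big)+o(1)$$

for each fixed $r'$ and $\eta$. Let $n\to\infty$, then $r'\to\infty$ and $\eta\to0$. This proves part 1, and Lemma 4.2 then gives part 2. The endpoint cases follow by monotonicity. A rule can always add noise to $x$, and the set of points whose nearest vertex is $x^*$ is convex and contains $x^*$.

For part 3, take $\tau=2\sigma\sqrt n$. Then $\|x-x^*\|\le\tau$ with probability tending to one, and $K\tau\psi(r)\le C(\lambda+o(1))r/m$ uniformly in $r$. By (11), condition (7) with $\alpha=1$ holds with probability at least $1-\eta$ when $\bar r$ is a large enough constant. If $\lambda=0$, it holds for $\bar r=1$ with probability tending to one. Condition on $(x^*,h)$ and apply Lemma 3.5. For $\lambda=0$ the algorithm returns $x^*$. In general $B^*$ is among the bases examined, and Lemma 4.2, which extends to $\lambda=0$ by the same convexity argument, completes the proof.

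In part 4, the matrix $A$ is independent of $(x^*,x)$ and carries no information. The posterior probability of $B$ is proportional to $\prod_{i\in B}\mathcal L(x_i)$, where

$$\mathcal L(t)=\int_0^\infty f(u)e^{(ut-u^2/2)/\sigma^2}\,du$$

is increasing. The best rule therefore selects the $m$ largest components of $x$. For $0<\kappa<\infty$, the largest component outside $B^*$ is $(\kappa+o_P(1))/m$. Since $\sigma m\to0$ and $f$ is bounded, each component in $B^*$ is independently below $t/m$ with probability $(t+o(1))/m$, for fixed $t>0$. The success probability thus tends to $e^{-\kappa}$. The endpoint cases again follow by adding noise. $\square$

## 5 Concluding Remarks

For a nondegenerate vertex planted independently of a Gaussian matrix, with $m/n$ away from $0$ and $1$, the smallest positive component is not the true limit on vertex identification. Up to a constant factor the limit is the distance to the next vertex, and logarithmically many evaluations of the indicator suffice to reach it.

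The proofs depend on rotational invariance and do not cover structured matrices or degenerate vertices. We have assumed exact arithmetic, have not estimated the constants in Theorem 3.1, and report no computations. Our bound on the degree of the polynomial in Theorem 4.1(3) grows as $\eta$ decreases. We do not know whether a single polynomial method attains $\Pi(\lambda)$ exactly.
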